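# The Exact Price of Targeted Poisoning against Finite-State Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Shahbazi Gholiabad and Mahmoody showed that, in a nearly deterministic environment, about $\sqrt T$ replaced actions suffice to steer an episode of length $T$ into a chosen bad event. We ask whether the budget must grow with $T$ when the agent and the event have few states. It need not, and we find its worst-case value exactly.

Suppose the environment is deterministic and, at each time, the conditional probability of the bad event takes at most $w$ nonzero values. Then an online adversary can raise the probability of the event from $\epsilon$ to $p$ with at most
$$2^{w-1}\,p\ln(p/\epsilon)$$
replacements in expectation, whatever the horizon. For every $w$, $\epsilon$ and $p$, no smaller bound holds. We also obtain a hard budget of optimal order that tolerates a slightly stochastic environment.

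## 1 Introduction

A reinforcement learning (RL) agent acts through software and actuators that an adversary may control from time to time. In a *targeted poisoning attack*, introduced for RL by Shahbazi Gholiabad and Mahmoody (2025), the adversary uses this control to bring about an event of its choice, such as entering a hazardous state.

For a deterministic environment, their Theorem 1 raises the probability of any bad event from $\epsilon$ to $1-\delta$ with
$$\mathcal O\Big(\sqrt{T\ln\big(1/(\epsilon\delta)\big)}\Big)$$
replaced actions. Their experiments accordingly set the budget to the square root of the episode length.

The proof treats the episode as an arbitrary random process, and at that generality the rate is optimal. However, it does not use the fact that an RL process has states. For a Markov policy and an event such as "the robot enters the fire", the remaining risk depends only on the time and the robot's state. This raises a question:

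> If only $w$ situations matter at each time, can a longer horizon keep raising the price of an attack? If not, how high can the price be?

A random walk on $w$ states costs order $w$ replacements to steer, which suggests a linear answer. On the other hand, a time-dependent agent can reuse its states indefinitely, which suggests that there is no bound at all. Neither guess is right.

### 1.1 Our Contribution

We give (i) an attack whose budget is independent of the horizon, (ii) agents that match its cost exactly, and (iii) a version with a hard budget.

**The exact budget.** The *width* $w$ is the largest number of nonzero values that the conditional probability of the bad event takes at one time. Theorems 1 and 2 show that the supremum of the optimal expected budget, over all horizons and all processes of width at most $w$, is $2^{w-1}p\ln(p/\epsilon)$. Each additional state doubles the worst-case price.

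**Memory as a defense.** Fix $\epsilon<p$. To make an attack cost $b$ replacements, width $\log_2 b+\mathcal O(1)$ is necessary and sufficient. This is exponentially less than a random-walk counter needs.

**Hard budgets.** Theorem 3 has the same success guarantee as the theorem of Shahbazi Gholiabad and Mahmoody, including its allowance for environmental noise. In the deterministic case its budget is $\mathcal O(2^w\ln(1/(\epsilon\delta)))$. This improves on the square-root bound when $T\gg4^w\ln(1/(\epsilon\delta))$.

**Technique.** We bound the probability of the bad event by a function of the remaining attack cost. The function is built by cutting the cost axis recursively to depth $w$, halving a length scale at each level. Going backward in time, we move each cut as little as possible while keeping it within the range of the current costs. Each side of a cut then contains at least one cost fewer, and moving the cuts never invalidates the bound.

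### 1.2 Further related work

The closest general bound is due to Etesami, Mahloujifar and Mahmoody (2020), and it underlies the RL theorem above. It continues the study of controlled random processes begun by Lichtenstein, Linial and Saks (1989). These bounds grow with the number of steps.

Grover et al. (2026) study the expected number of disturbances needed to break a strategy in a given stochastic system, and compute it by linear programming. They observe that it is not bounded by the number of states. We determine its extremal value when all the randomness lies in overridable actions. We know of no earlier bound in terms of width and initial probability alone.

Several ideas in the proofs have precedents:

- Sonin (1987) used nonrandom moving barriers to analyze martingales with boundedly many values at each time. Our cuts are in that spirit.
- Braverman, Garg and Zamir (2021) showed that recursion can be carried out in very small width for the coin problem.
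- The doubling of reach with each state resembles the East model of Chung, Diaconis and Graham (2001).
- The linear and exponential pieces of our comparison functions were suggested by the sharp John–Nirenberg theory of Vasyunin and Volberg (2014).

We use no theorem from these four works.

## 2 Background

**RL as a random process.** We write $\overline M^\pi_{3T}=(S_0,\langle A_t,S_t,R_t\rangle_{t=1}^T)$ for an episode with horizon $T$ and a finite action set. The policy $\pi$ may depend on the entire past, so the agent may learn during the episode.

**Deterministic environments.** When the initial state, transitions and rewards are deterministic, a prefix is specified by its actions. A *history* is an action sequence $u$ of positive probability, and it is *complete* if $|u|=T$. The *children* of $u$ are the histories $ua$ with $\pi(a|u)>0$. The empty history is $\emptyset$, and $\mathbb E_a$ denotes expectation over $a\sim\pi(\cdot|u)$.

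**Nearly deterministic environments.** Following Shahbazi Gholiabad and Mahmoody, a process is $(\alpha^S,\alpha^R)$-*deterministic* if the following holds. Each state step and reward step has a number $\rho$ such that, after every prefix, some outcome has probability greater than $\rho$. The numbers $1-\rho$ sum to less than $\alpha^S$ over state steps and to less than $\alpha^R$ over reward steps.

The *determinized* process always takes the most likely state and reward, with ties broken in a fixed order.

## 3 Threat model

A *bad event* is a Boolean function $\mathrm{BE}$ of the episode, and $\mathrm P_{\mathrm{BE}}$ denotes its probability. At each step, the adversary sees the past and the agent's proposed action, but not the agent's future randomness. It may replace the proposal by any action that has positive probability under the current policy. The adversary knows the process and may be randomized.

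We write $\mathrm{Budget}(T)$ for the number of replacements and $\overline N^\pi_{3T}$ for the tampered process. As in the proof of Shahbazi Gholiabad and Mahmoody, the executed action is the one that enters the history.

**Definition 1 (Risk and width).** In a deterministic environment, the *risk* of a history is $g(u)=\Pr[\mathrm{BE}=1\mid u]$, computed without an attack. The *width* is
$$\max_{0\le t\le T}\big|\{g(u):|u|=t,\ g(u)>0\}\big|.$$

**Examples.** Let the bad event be entering a given set of states, using a harmful action, or missing a deadline for reaching a goal. Under a Markov policy on a state set $\mathcal S$, the risk is a function of time and state until the event is decided. Hence the width is at most $|\mathcal S|+1$. For a learner with $m$ memory states, updated deterministically from its observations, it is at most $m|\mathcal S|+1$.

The policy, the memory updates and the target sets may all depend on time. For a fully stationary reachability problem, the adversary could simply follow a shortest path. Time dependence removes that option.

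## 4 Targeted poisoning at bounded width

### 4.1 Theoretical attacks

Our main result removes the horizon from the budget. Its proof is in Appendix B.

**Theorem 1.** *Consider an RL process in a deterministic environment, with width at most $w$ and $\mathrm P_{\mathrm{BE}}(\overline M^\pi_{3T})=\epsilon>0$. For every $p\in[\epsilon,1]$, some adversary satisfies:*

- ***Success.*** $\mathrm P_{\mathrm{BE}}(\overline N^\pi_{3T})\ge p$.
- ***Budget.*** $\mathbb E[\mathrm{Budget}(T)]\le 2^{w-1}p\ln(p/\epsilon)$.

The attack comes from dynamic programming.

**Construction 1 (Attack with a failure penalty).** For $M\ge0$, set $C_M(u)=M(1-\mathrm{BE}(u))$ on complete histories. On other histories, set
$$C_M(u)=\mathbb E_a\min\Big\{C_M(ua),\ 1+\min_{a'}C_M(ua')\Big\},\tag{1}$$
where $ua'$ ranges over the children of $u$. Replace the proposal by a minimizing $a'$ whenever the second term is smaller.

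By backward induction, $C_M(\emptyset)$ is the minimum of $\mathbb E[\mathrm{Budget}(T)]+M\Pr[\mathrm{BE}=0]$ over all adversaries. An infinite penalty gives the cheapest attack with $p=1$. For a process given as a table with $n$ states per step and action set $\mathcal A$, this takes $\mathcal O(Tn|\mathcal A|)$ arithmetic operations.

### 4.2 Agents that match the bound

The constant in Theorem 1 cannot be lowered for any choice of parameters. The construction is in Appendix C.

**Theorem 2.** *Let $w\ge1$, $0<\epsilon<p\le1$ and $\xi>0$. For some horizon $T$, there are an agent with $w+1$ memory states in a one-state, two-action environment, and a bad event determined by its final memory, with these properties:*

- ***Width.*** *The width is at most $w$, and both actions always have positive probability.*
- ***Initial risk.*** $\mathrm P_{\mathrm{BE}}(\overline M^\pi_{3T})\ge\epsilon$.
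- ***Budget.*** *Every adversary with success probability at least $p$ has*
$$\mathbb E[\mathrm{Budget}(T)]\ge2^{w-1}p\ln(p/\epsilon)-\xi.$$

The same instance can be read as a Markov policy in an environment with $w+1$ states and time-dependent deterministic transitions.

### 4.3 Hard budgets and nearly deterministic environments

Restarting the attack at suitable times turns the expected budget into a hard cap. The proof is in Appendix D.

**Theorem 3.** *Let $\overline M^\pi_{3T}$ be $(\alpha^S,\alpha^R)$-deterministic, with $\mathrm P_{\mathrm{BE}}(\overline M^\pi_{3T})=\epsilon>\alpha=\alpha^S+\alpha^R$. Suppose its determinized process has width at most $w$. For every $\delta\in(0,1)$, some adversary satisfies:*

- ***Success.*** $\mathrm P_{\mathrm{BE}}(\overline N^\pi_{3T})\ge1-\delta-\alpha$.
- ***Budget.*** *On every episode,* $\mathrm{Budget}(T)\le9\cdot2^w\big\lceil3\ln\frac1{(\epsilon-\alpha)\delta}\big\rceil$.

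*In a deterministic environment, the statement holds with $\alpha=0$.*

For $\alpha=0$ and $\epsilon\le\delta\le1/4$, Theorem 2 with $p=3/4$ shows that this cap is optimal up to an absolute constant.

## 5 Conclusion and future directions

At bounded width, a long horizon gives only bounded protection against targeted poisoning. The limit is $2^{w-1}p\ln(p/\epsilon)$ expected replacements, and a two-action agent can come arbitrarily close to it.

The agents of Theorem 2 are designed to resist attack and use very long horizons. We do not know whether an agent that also learns a useful policy can approach the same limit. Our attack also assumes knowledge of the process, and it remains open whether the exact constant can be approached efficiently from sampled continuations alone.

## A Borrowed technical tools

We use two standard facts.

**Lemma 4 (Single crossing).** *Let $f,\tilde f$ be probability densities on $[x_0,x_1]$. Suppose $\tilde f\ge f$ to the left of some point and $\tilde f\le f$ to its right. Then $\int_y^{x_1}\tilde f\le\int_y^{x_1}f$ for all $y$.*

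*Proof.* The function $y\mapsto\int_y^{x_1}(\tilde f-f)$ vanishes at both ends. It is first nonincreasing and then nondecreasing. ∎

**Lemma 5 (Duality).** *In a deterministic environment with $g(\emptyset)>0$, the least expected budget that achieves success probability at least $p\le1$ is*
$$\max_{M\ge0}\big[C_M(\emptyset)-M(1-p)\big].$$

*Proof.* Every adversary is a mixture of the finitely many deterministic ones. Let these have success probabilities $p_i$ and expected budgets $b_i$. Some $p_i$ equals $1$, since an adversary can force one fixed bad episode. Linear programming duality gives the optimum as $\max_{M\ge0}\min_i[b_i+M(p-p_i)]$, which is the stated expression. ∎

## B Proof of Theorem 1

We prove a slightly stronger statement, which Appendix D also needs. Theorem 1 is the case $h=g$.

**Proposition 6.** *In a deterministic environment, let $h\ge0$ be a function on histories such that:*

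- *$h=\mathrm{BE}$ on complete histories;*
- *$h(u)\le\mathbb E_a h(ua)$ on all other histories;*
- *$h$ takes at most $w$ positive values on the histories of each length.*

*If $0<\epsilon=h(\emptyset)\le p\le1$, then some adversary succeeds with probability at least $p$ and has expected budget at most $2^{w-1}p\ln(p/\epsilon)$.*

We first define a family of comparison functions. We then show that they are compatible with one step of recursion (1), and that they can be adapted to any $w$ points without decreasing there.

### B.1 Profiles

Fix an interval $[x_0,x_1]$ of length $\ell>0$, end values $v_0\ge v_1\ge0$, and a nonnegative step function $k$ on the interval, called the *rate*. Let $f_k$ be the probability density proportional to $\exp(-\int_{x_0}^y k)$. The *$k$-interpolant* is
$$y\longmapsto v_1+(v_0-v_1)\int_y^{x_1}f_k .$$
It is nonincreasing, convex and continuously differentiable. It also has two comparison properties.

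- **(I1)** Its restriction to a subinterval is the interpolant for the restricted rate and its own end values there.
- **(I2)** It does not decrease at any point when the end values are raised or the rate is lowered.

Property (I1) and the claim about end values follow from the formula. For the claim about rates, $k\le\tilde k$ makes $f_{\tilde k}/f_k$ nonincreasing, so Lemma 4 applies.

**Definition 2 (Profile).** For an integer $j\ge0$, put $r=2^{j-1}$. The *profile of order $j$* is the interpolant whose rate is $1/r$ at points farther than $r$ from both endpoints, and $0$ elsewhere.

If $\ell\le2r$, the profile is linear. If $\ell\ge2r$, the unnormalized density has integral
$$r+r(1-e^{2-\ell/r})+re^{2-\ell/r}=2r.$$
In both cases, the slope of the profile at its left endpoint is
$$-\frac{v_0-v_1}{\min\{\ell,2^j\}}.\tag{2}$$

**Lemma 7.** *Let $\phi$ be a profile of order $j$ on $[x_0,x_1]$.*

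*(a) Let $\tilde\phi$ be a profile of order $j$ on a subinterval, with $\tilde\phi\ge\phi$ at the two ends of that subinterval. Then $\tilde\phi\ge\phi$ throughout it.*

*(b) Let $j\ge1$ and $x_0<c<x_1$. On each of $[x_0,c]$ and $[c,x_1]$, the profile of order $j-1$ that agrees with $\phi$ at both ends is at most $\phi$.*

*Proof.* (a) On the subinterval, the rate of $\tilde\phi$ is at most the rate of $\phi$. Apply (I1) and (I2).

(b) Rescale so that $2^{j-1}$ becomes $1$, and translate the piece under consideration to $[0,\ell]$. If $\ell\le1$, the piece lies within distance $1$ of $x_0$ or $x_1$. Both functions are then linear on it, so they coincide.

Suppose $\ell>1$, and put $z=e^{1-\ell}$. The profile of order $j-1$ has rate $2$ on $(1/2,\ell-1/2)$ and rate $0$ elsewhere. Its density $\tilde f$ satisfies $\tilde f(0)=1$ and $\tilde f(\ell)=z^2$. By (I1) and (I2), it suffices to find a rate $k$, at least that of $\phi$ on the piece, such that $f_k$ and $\tilde f$ satisfy the hypothesis of Lemma 4.

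*Left piece.* Take $k=\mathbb 1_{(1,\ell)}$. Then $f_k(\ell)=z/(2-z)$. The ratio $\tilde f/f_k$ is nonincreasing on $[0,\ell-1/2]$ and nondecreasing on $[\ell-1/2,\ell]$. Its final value is $z(2-z)\le1$. Hence, once the ratio falls below $1$, it never exceeds $1$ again.

*Right piece.* Take $k=\mathbb 1_{(0,\ell-1)}$. The unnormalized density has integral $(1-z)+z=1$, so $f_k(0)=1$. The ratio $\tilde f/f_k$ starts at $1$, is nondecreasing on $[0,1/2]$, and is nonincreasing afterwards.

In both cases the hypothesis of Lemma 4 holds. ∎

### B.2 Envelopes

**Construction 2 (Envelope).** Fix an interval, end values and an order $j$, and let $\phi$ be the corresponding profile.

- For $j=0$, the *envelope* is $\phi$ itself.
- For $j\ge1$, choose an interior *cut* $c$ and assign it the value $\phi(c)$. An envelope of order $j$ consists of an envelope of order $j-1$ on each side of $c$, with the resulting end values.

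We call $\phi$ the profile of the envelope. Its *knots* are the two endpoints and all the cuts made in the recursion.

An envelope $F$ is continuous, nonnegative and nonincreasing. Between consecutive knots it is a profile of order $0$. Lemma 7(b) and induction give
$$F\le\phi.\tag{3}$$
Every interior knot $c$ is the cut of some sub-envelope. Near $c$, the function $F$ lies below the differentiable profile of that sub-envelope, and it touches the profile at $c$. Therefore its one-sided derivatives satisfy
$$F'(c-)\ge F'(c+).\tag{4}$$

The next lemma handles one step of the attack.

**Lemma 8.** *Let $F$ be an envelope, and let $Y$ be a random variable whose values are knots of $F$. Let $y_0$ be its least possible value, and put $W=\min\{Y,y_0+1\}$. Then*
$$\mathbb E F(Y)\le F(\mathbb EW).$$

*Proof.* Let $q$ be the largest knot not exceeding $y_0+1$. The pieces of $F$ between $y_0$ and $q$ have length at most $1$, so they are linear. By (4), $F$ is concave on $[y_0,q]$. If $q$ is the right endpoint of the domain, then $W=Y$ and Jensen's inequality finishes the proof.

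Otherwise, let $q^+>y_0+1$ be the next knot. Define $G$ on $[y_0,y_0+1]$ to equal $F$ up to $q$, and to follow the right tangent of $F$ at $q$ afterwards. By (4), $G$ is concave. Since $F$ is convex on $[q,q^+]$, we have $G\le F$. By (2),
$$G(y_0+1)=F(q)-\frac{y_0+1-q}{\min\{q^+-q,\,1\}}\big(F(q)-F(q^+)\big)\ge F(q^+).$$

If $Y\le q$, then $F(Y)=G(W)$. If $Y\ge q^+$, then $F(Y)\le F(q^+)\le G(W)$. Thus
$$\mathbb EF(Y)\le\mathbb EG(W)\le G(\mathbb EW)\le F(\mathbb EW).\qquad\blacksquare$$

To apply Lemma 8 repeatedly, we must turn the newly computed costs into knots. This is where the width is used.

**Lemma 9.** *Let $F$ be an envelope of order $j$ on $[x_0,x_1]$, with profile $\phi$. Take a subinterval $[\tilde x_0,\tilde x_1]$ and end values $\tilde v_0\ge\tilde v_1$, with $\tilde v_i\ge\phi(\tilde x_i)$ for $i=0,1$. Let $\Lambda\subset(\tilde x_0,\tilde x_1)$ have at most $j$ points.*

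*Then there is an envelope $\tilde F$ of order $j$ on the subinterval, with these end values, such that every $y\in\Lambda$ is a knot of $\tilde F$ and satisfies $\tilde F(y)\ge F(y)$.*

*Proof.* We use induction on $j$. If $\Lambda$ is empty, any envelope will do. This covers $j=0$.

Otherwise, let $\tilde\phi$ be the profile of order $j$ for the new interval and end values. By Lemma 7(a), $\tilde\phi\ge\phi$ on that interval. Let $c$ be the first cut of $F$. For the first cut of $\tilde F$, take the point $\tilde c$ of $[\min\Lambda,\max\Lambda]$ nearest to $c$. By (3),
$$\tilde F(\tilde c)=\tilde\phi(\tilde c)\ge\phi(\tilde c)\ge F(\tilde c).$$

The set $\Lambda^-=\{y\in\Lambda:y<\tilde c\}$ omits $\max\Lambda$, so it has at most $j-1$ points. If it is empty, complete the left side of $\tilde F$ arbitrarily.

If $\Lambda^-$ is nonempty, then $\tilde c>\min\Lambda$, which forces $\tilde c\le c$. Hence $[\tilde x_0,\tilde c]\subseteq[x_0,c]$. The new end values on $[\tilde x_0,\tilde c]$ are at least the values of $\phi$ there. By Lemma 7(b), they are also at least the values of the profile of the left sub-envelope of $F$. The induction hypothesis, applied to that sub-envelope and $\Lambda^-$, supplies the left side of $\tilde F$.

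The right side is handled in the same way. The set $\{y\in\Lambda:y>\tilde c\}$ omits $\min\Lambda$, and if it is nonempty then $\tilde c\ge c$. ∎

### B.3 Proof of Proposition 6

Put $K=2^{w-1}$. The assumptions give $g(\emptyset)\ge\epsilon$. By Lemma 5, it suffices to prove, for every $M\ge0$, that
$$C_M(\emptyset)\le M(1-p)+Kp\ln(p/\epsilon).\tag{5}$$

**Small penalties.** Suppose $M\le K$. Making no replacements gives $C_M(\emptyset)\le M(1-\epsilon)$. Inequality (5) follows from $0\le p-\epsilon\le p\ln(p/\epsilon)$. From now on, assume $M>K$.

**One cost for each value of $h$.** We define $c_t(v)$ for each value $v$ of $h$ at length $t$. Set $c_t(0)=M$ and $c_T(1)=0$. For $|u|=t<T$, let $Y_u$ be the random variable $c_{t+1}(h(ua))$, where $a\sim\pi(\cdot|u)$, and let $y_u$ be its least possible value. For $v>0$, set
$$c_t(v)=\max_{|u|=t,\ h(u)=v}\ \mathbb E\min\{Y_u,\,y_u+1\}.\tag{6}$$

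We always have $C_M\le M$. Backward induction using (1) therefore gives $C_M(u)\le c_{|u|}(h(u))$. It also gives $0\le c_t(v)<M$ for $v>0$, because an incomplete history with positive $h$ has a child with positive $h$.

**The invariant.** Let $\phi$ be the profile of order $w$ on $[-K,M]$ with end values $2$ and $0$. By (2) and direct integration,
$$\phi(y)=\begin{cases}e^{-y/K},&0\le y\le M-K,\\[2pt] e^{1-M/K}(M-y)/K,&M-K\le y\le M.\end{cases}\tag{7}$$

We claim that for each $t$ there is an envelope $F_t$ of order $w$, with profile $\phi$, such that
$$c_t(v)\text{ is a knot of }F_t\quad\text{and}\quad v\le F_t(c_t(v))\tag{8}$$
for every value $v$ of $h$ at length $t$. For $v=0$ this is automatic, since $M$ is an endpoint.

For $t=T$, put the first cut at $0$, where $\phi(0)=1$.

Suppose $F_{t+1}$ is given. Fix $v>0$, and let $u$ attain the maximum in (6). The assumption on $h$, statement (8) at time $t+1$, and Lemma 8 give
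$$v\le\mathbb E_a h(ua)\le\mathbb EF_{t+1}(Y_u)\le F_{t+1}(c_t(v)).$$
The set $\Lambda=\{c_t(v):v>0\}$ consists of at most $w$ interior points of $[-K,M]$. Apply Lemma 9 to $F_{t+1}$ and $\Lambda$, keeping the interval and end values unchanged. The resulting envelope $F_t$ satisfies (8).

**Conclusion.** Put $y=c_0(\epsilon)$, so that $C_M(\emptyset)\le y$. By (8) and (3), $\epsilon\le\phi(y)$.

If $y\le M-K$, then (7) also gives $y\le K\ln(1/\epsilon)$. Averaging these two bounds and using $p\ln p\ge p-1$, we get
$$y\le(1-p)(M-K)+pK\ln(1/\epsilon)\le M(1-p)+Kp\ln(p/\epsilon).$$

If $y>M-K$, then (7) gives $y\le M-K\epsilon e^{M/K-1}$. The inequality $e^x\ge1+x$ yields
$$\epsilon e^{M/K-1}=p\,e^{M/K-1-\ln(p/\epsilon)}\ge p\big(M/K-\ln(p/\epsilon)\big).$$
Again $y\le M(1-p)+Kp\ln(p/\epsilon)$. This proves (5). ∎

## C Proof of Theorem 2

The agent simulates one long martingale step by many short ones. A replacement then gains at most the length of a short step.

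A *router* on $[x_0,x_1]$ from an interior point $z$ is a finite layered program with the following properties.

- Each run has a position in $[x_0,x_1]$, initially $z$.
- At each step, both actions have positive probability. The two resulting positions differ by at most $1$, and their expectation is the current position.
- Every run ends by exiting at $x_0$, exiting at $x_1$, or being *discarded*. These three states are absorbing, and all other states are called *working* states.

For the analysis, a discarded run keeps its last position. The agent does not store that position.

**Lemma 10.** *Let $j\ge0$, $x_1-x_0<2^j$, $z\in(x_0,x_1)$ and $\kappa>0$. There is a router from $z$ with at most $j$ working states in each layer after the first, and with discard probability at most $\kappa$.*

*Proof.* For $j=0$, take one step to $\{x_0,x_1\}$ with expectation $z$.

For $j\ge1$, choose $x_0<y_0<y_1<x_1$, with $y_0$ and $y_1$ close enough to the midpoint that
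$$y_1-x_0<2^{j-1}\quad\text{and}\quad x_1-y_0<2^{j-1}.$$
A *left call* is a router on $[x_0,y_1]$ given by the induction hypothesis. A *right call* is such a router on $[y_0,x_1]$.

Begin at $z$, with a left call if $z<y_1$ and a right call otherwise. Then alternate the two kinds on a fixed schedule.

- A run that exits a left call at $y_1$ waits for that call to end, and starts the next right call from $y_1$.
- A run that exits a right call at $y_0$ waits likewise, and starts the next left call from $y_0$.
- Exits at $x_0$ and $x_1$ are final.

After $n$ calls, discard any remaining run. Each layer contains at most $j-1$ working states of the current call and one waiting state, as required.

The position is a martingale. By Markov's inequality, each call after the first reaches its inner exit with probability at most
$$\lambda=\max\Big\{\frac{y_0-x_0}{y_1-x_0},\ \frac{x_1-y_1}{x_1-y_0}\Big\}<1.$$
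If each call discards with probability at most $\kappa'$, the total discard probability is at most $\lambda^{n-1}+n\kappa'$. Choose $n$ large and then $\kappa'$ small. ∎

**The agent.** Fix $0<\ell<2^{w-1}$, $\epsilon'\in(\epsilon,p)$ and an integer $N\ge1$. Define $\theta$ by $(1-\theta)^N=\epsilon'$. Choose $\kappa\in(0,1-\theta)$ with $(1-\theta-\kappa)^N\ge\epsilon$.

The agent runs $N$ consecutive blocks. Each block is the router of Lemma 10 with $j=w-1$, on $[0,\ell]$, from $\theta\ell$. A run *passes* a block if it exits at $0$, and it then enters the next block. Exits at $\ell$ and discarded runs go to one permanent safe state. The bad event is passing all $N$ blocks.

At each time there are at most $w$ states besides the safe state, so the width is at most $w$. A block exits at $\ell$ with probability at most $\theta$. The bad event therefore has probability at least $(1-\theta-\kappa)^N\ge\epsilon$.

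**The cost of an attack.** Fix an adversary with success probability at least $p$. Let $q_i$ be the probability of entering block $i$, and let $q_{N+1}$ be the success probability. Then $1=q_1\ge\dots\ge q_{N+1}\ge p$. Let $b_i$ be the expected number of replacements made inside block $i$.

Given the past, the proposed action preserves the expected position. A replacement lowers the position by at most $1$ relative to the proposal. A block ends at position $0$ if it is passed, and at position at most $\ell$ otherwise. Hence
$$\theta\ell q_i-b_i\le\ell(q_i-q_{i+1}).$$

With $z_i=q_{i+1}/((1-\theta)q_i)$, this reads $b_i\ge\ell(1-\theta)q_i(z_i-1)$. It follows that
$$b_i\ge\ell(1-\theta)\,p\ln z_i.$$
Indeed, for $z_i\ge1$ use $q_i\ge p$ and $z_i-1\ge\ln z_i$, and for $z_i<1$ use $b_i\ge0$. Summing over the blocks gives
$$\mathbb E[\mathrm{Budget}(T)]\ge\ell(1-\theta)\,p\ln\frac{q_{N+1}}{\epsilon'}\ge\ell(1-\theta)\,p\ln\frac p{\epsilon'}.$$

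Finally, take $\ell$ close to $2^{w-1}$ and $\epsilon'$ close to $\epsilon$. Then take $N$ large, so that $\theta$ is close to $0$. ∎

## D Proof of Theorem 3

We first treat a deterministic environment. The attack proceeds in rounds. Each round usually doubles the risk and at worst halves it.

**One round.** Suppose a round starts at an incomplete history of risk $\gamma>0$. Among this history and its extensions, call $u$:

- *low* if $g(u)<\gamma/2$;
- *ready* if it is not low, and it is complete or has a child of risk at least $2\gamma$.

Every continuation meets a low or ready history. Consider the auxiliary event that the first one met is ready.

From the first low or ready history onward, let $h$ be the indicator of this event. Before that, let
$$h(u)=\frac{g(u)-\gamma/2}{3\gamma/2}.$$
If $u$ precedes the stopping point, all its children have risk below $2\gamma$. At each of those children, $h$ is therefore at least the displayed affine function of $g$. Since $g(u)=\mathbb E_a g(ua)$, we get $h(u)\le\mathbb E_a h(ua)$.

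The function $h$ is nonnegative, starts at $1/3$ or more, and takes at most $w+1$ positive values at each length. Proposition 6 with $p=1$ gives an attack that surely reaches a ready history before any low one. Its expected budget is at most $2^w\ln3$.

Run this attack until it reaches a ready history, but interrupt the round as soon as it has made $L=9\cdot2^w$ replacements. By Markov's inequality, an interruption has probability at most $(\ln3)/9<1/8$. It leaves the risk at least $\gamma/2$.

If there is no interruption and the ready history is incomplete, force a child of risk at least $2\gamma$ and end the round. In every case, the round uses at most $L$ replacements and ends with positive risk.

**Repeating rounds.** After round $i$, let $X_i$ be the reciprocal of the risk if the episode is incomplete, and $0$ otherwise. Then $X_0=1/\epsilon$, and
$$\mathbb E[X_{i+1}\mid\text{first }i\text{ rounds}]\le\Big(\frac78\cdot\frac12+\frac18\cdot2\Big)X_i=\frac{11}{16}X_i.$$

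Stop attacking after $n=\lceil3\ln(1/(\epsilon\delta))\rceil$ rounds. An incomplete episode has $X_n\ge1$. Since $(11/16)^3<1/e$, this happens with probability at most $(11/16)^n/\epsilon\le\delta$. An episode completed during the rounds has positive risk, so it is bad. The total budget is at most $nL$.

**Nearly deterministic environments.** We use the reduction of Shahbazi Gholiabad and Mahmoody. Under any adversary, couple the real and determinized processes until a state or reward differs from its most likely value. By the union bound, this happens with probability less than $\alpha$.

Applied with no attack, the coupling shows that the determinized process has initial risk at least $\epsilon-\alpha$. Run the attack above for that process, and stop attacking if the real process departs from it. The budget is at most
$$9\cdot2^w\Big\lceil3\ln\frac1{(\epsilon-\alpha)\delta}\Big\rceil,$$
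and a second use of the coupling gives success probability at least $1-\delta-\alpha$. ∎
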